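# Optimal Clipping for DP-SGD in Gaussian Single-Index Models: The Exact High-Dimensional Risk at High Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, with the exact constant, the best accuracy that any clipping rule can give DP-SGD in Gaussian single-index models with known link and signal strength. The regime is $d\to\infty$, $n/d\to\infty$ and $n\mu/d\to\kappa$, where $\mu$ is the Gaussian privacy parameter. The lower bound covers all algorithms that release noisy sums of bounded, adaptively chosen per-sample vectors under a preset noise schedule. It allows any optimizer, any number of rounds, and Poisson subsampling with a diverging noise multiplier. The minimax squared error solves a one-dimensional integral equation, and it is approached by normalizing the gradients of a predictive log-loss.

For $\log n=o(\sqrt d)$, we also compare with all mechanisms that satisfy the same privacy guarantee up to an additive $e^{-\sqrt d}$. For binary labels with a monotone link, one normalized step is optimal among them. For linear regression, every clipping rule is strictly suboptimal, and we compute the gap exactly.

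## 1 Introduction

DP-SGD [1] bounds each per-sample gradient, sums the results and adds Gaussian noise. The bounding rule strongly affects accuracy. Proposals include quantile thresholds [3], normalization [4, 5], and the AdaSig method [2], which learns the slope of a sigmoid clipping curve. AdaSig is motivated by a trade-off: a steep curve preserves the magnitude of the summed gradient, while a shallow one preserves its direction.

The analyses of these methods bound the error of one rule at a time, up to constants. A clipping rule often affects only those constants, so such bounds cannot identify the best rule or say how much is left to gain. We answer both questions for a standard family of high-dimensional models, in the regime where privacy is the only source of error. Our contributions are as follows.

- **The exact limit of adaptive clipping.** We compute the asymptotic minimax risk over all clipped-sum algorithms (Theorem 5.3). The per-sample map may be any bounded function of the record and of all earlier releases.
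- **An optimal rule.** The limit is approached by normalizing the gradient of a loss that changes during training (Algorithm 1). In this regime, clipping causes no direction deviation that the optimizer cannot remove, so only magnitude matters.
- **The price of clipped sums.** We compare with arbitrary private mechanisms (Theorem 5.5). There is no loss for monotone binary classification. For linear regression, the two risks solve equations that differ by one logarithmic term.

## 2 Related Work

**Clipping rules.** Convergence under symmetric gradient noise is studied in [2, 4, 6]. Diffusion approximations suggest that sign-based methods do well at high privacy [7]. These works do not give a lower bound over all rules.

**Private regression.** Score attacks give minimax rates for private generalized linear models, up to constant or logarithmic factors [8]. Sharp asymptotics are known for particular mechanisms when $n$ is proportional to $d$ [9, 10], and [10] shows the benefit of aggressive clipping. Lower bounds on the number of gradient queries to a private oracle appear in [11]. To our knowledge, the exact optimum over all adaptive clipping rules has not been determined before.

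**Ideas that we use.** The predictive score is the output function of Bayesian message passing [12], and our update resembles Bayesian online learning [13]. The sign of the score is classical in robust statistics [14], and its expected absolute value governs local privacy [15]. The condition $\mathbb E[g\mid y]=0$ below is that of generative exponent larger than one [16].

Optimality among non-private first-order methods is proved in [17] for a bounded number of iterations with coordinatewise nonlinearities. Our lower bound needs neither restriction and uses a different argument. Theorem 5.5 uses the score attack [8] and propose-test-release [18].

## 3 Problem Setting

### 3.1 Data

Fix a Markov kernel $K$ from $\mathbb R$ to a label space, called the link. For $\|\theta\|<1$, a record $z=(x,y)\sim P_\theta$ is generated by

$$x\sim N(0,I_d),\qquad g=\langle\theta,x\rangle+\sqrt{1-\|\theta\|^2}\,\xi,\qquad y\sim K(\cdot\mid g),\tag{1}$$

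where $\xi\sim N(0,1)$ is independent of $x$. The latent index $g$ thus has unit variance. Linear regression is $y=g$, and probit classification is $y=\mathbf 1\{g>0\}$.

### 3.2 Algorithms and Privacy

**Definition 3.1.** A *clipped-sum algorithm* fixes a number of rounds $T$, sampling rates $p_t\in(0,1]$ and bounds $c_t>0$. In round $t$ it chooses a measurable map $h_t$ from records to a Euclidean space, with $\|h_t\|\le c_t$. The choice may depend on all earlier releases and on a random seed. It then releases

$$Y_t=\sum_{i=1}^n b_{it}\,h_t(z_i)+W_t,\qquad b_{it}\sim\mathrm{Bernoulli}(p_t),\quad W_t\sim N(0,I),\tag{2}$$

with all $b_{it}$ and $W_t$ independent. The output is any function of the releases and the seed. We write $\mathcal A(\mu,\bar c)$ for the class with $\sum_t p_t^2c_t^2\le\mu^2$ and $\max_t c_t\le\bar c$.

Here $1/c_t$ is the noise multiplier. The architecture, loss, optimizer and clipping threshold are all absorbed into $h_t$. The class contains the methods of [1–5]. For example, the two noisy sums of AdaSig use the same batch and can be concatenated into one release.

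Two datasets are adjacent if one is obtained from the other by replacing a record with a null record that contributes nothing. A mechanism is $\mu$-GDP if its output laws on adjacent datasets are at least as hard to distinguish as $N(0,1)$ and $N(\mu,1)$ [19]. It is $(\mu,\delta_0)$-GDP if these two laws are each within total variation $\delta_0$ of such a pair.

With all $p_t=1$, members of $\mathcal A(\mu,\bar c)$ are $\mu$-GDP [19]. With subsampling, $\sum_t p_t^2c_t^2$ is the leading term of the usual central limit accounting [20], and we take it as the budget.

### 3.3 The Clipping Gain

For $q\in[0,1)$, let $w,\xi$ be independent standard normals, let $g=\sqrt q\,w+\sqrt{1-q}\,\xi$, and let $y\sim K(\cdot\mid g)$. Define

$$s_q(w,y)=\frac{\mathbb E[\xi\mid w,y]}{\sqrt{1-q}},\qquad \Gamma(q)=\mathbb E\,|s_q(w,y)|.\tag{3}$$

The *predictive score* $s_q$ is the derivative of the log-likelihood of $y$ with respect to the predictor $\sqrt q\,w$, when the remaining variance $1-q$ is treated as noise. We call $\Gamma$ the *clipping gain*. Note that $s_0=\mathbb E[g\mid y]$.

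**Lemma 3.2.** *The function $\Gamma$ is nondecreasing. For each $\rho<1$ there is a constant $C$ such that $|\Gamma(q)-\Gamma(q')|\le C|\sqrt q-\sqrt{q'}|$ on $[0,\rho^2]$.*

For a signal strength $r\in(0,1)$, put

$$Q(\lambda)=r^2-\frac1{r^{-2}+\lambda},\qquad f(\lambda)=\Gamma(Q(\lambda))^2 .\tag{4}$$

## 4 Gradient Descent with Predictive Clipping

Let $\psi:\mathbb R\to[-1,1]$ be measurable, with $s\psi(s)>0$ for $s\ne0$. Suppose that $\Gamma(0)>0$.

**Algorithm 1.** Set $c=\mu/\sqrt T$, $m_0=0$ and $\lambda_0=0$. For $t=0,\dots,T-1$:

1. Put $q_t=Q(\lambda_t)$, $A_t=\mathbb E[s_{q_t}\psi(s_{q_t})]$ and $\lambda_{t+1}=\lambda_t+\kappa^2A_t^2/T$.
2. Put $w_i=\langle x_i,m_t\rangle/\|m_t\|$, or $w_i=0$ if $t=0$. Release
$$Y=c\sum_{i=1}^n\psi\big(s_{q_t}(w_i,y_i)\big)\frac{x_i}{\|x_i\|}+W,\qquad W\sim N(0,I_d).$$
3. With $\Pi_t$ the projection orthogonal to $m_t$, update
$$m_{t+1}=m_t+\frac{\lambda_{t+1}-\lambda_t}{r^{-2}+\lambda_{t+1}}\cdot\frac{\sqrt d}{ncA_t}\,\Pi_tY .$$

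Output the projection of $m_T$ onto the unit ball.

The per-sample gradient of the predictive log-likelihood is $s_qx$, and $\|x\|\approx\sqrt d$. Hence $\psi$ acts as a clipping curve. The choice $\psi(s)=\tanh(\alpha s/2)$ corresponds to sigmoid clipping, and $\psi=\mathrm{sign}$ to normalization.

Appendix B shows that, after the projection $\Pi_t$, the mean clipped gradient is asymptotically parallel to $\theta-m_t$ for every $\psi$. The curve affects only the magnitude $A_t$. We have $A_t\le\Gamma(q_t)$, with equality for normalization.

## 5 Optimality Analysis

**Assumption 5.1.** The link $K$ and the number $r\in(0,1)$ are fixed and known. The records are i.i.d. from $P_\theta$, with $\theta\in\Theta_d=\{\theta:|\,\|\theta\|-r\,|\le d^{-1/4}\}$.

**Assumption 5.2.** As $d\to\infty$, we have $n/d\to\infty$, $n\mu/d\to\kappa\in(0,\infty)$, and $\mu\le\bar c\to0$.

Assumption 5.2 forces $\mu\to0$. This is what a fixed $\epsilon$ and a vanishing $\delta$ require of the Gaussian mechanism, since then $\mu\sim\epsilon/\sqrt{2\log(1/\delta)}$. The condition $\bar c\to0$ is automatic for full batches. It also holds under the subsampled calibration of [1] used in [2], for fixed $\epsilon$ and $\delta\to0$.

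**Theorem 5.3.** *Let Assumptions 5.1 and 5.2 hold. If $\Gamma(0)>0$, define $\lambda_*$ by*

$$\int_0^{\lambda_*}\frac{d\lambda}{\Gamma(Q(\lambda))^2}=\kappa^2.\tag{5}$$

*If $\Gamma(0)=0$, put $\lambda_*=0$. Then*

$$\lim_{d\to\infty}\ \inf_{\hat\theta\in\mathcal A(\mu,\bar c)}\ \sup_{\theta\in\Theta_d}\mathbb E\|\hat\theta-\theta\|^2=\frac1{r^{-2}+\lambda_*}.\tag{6}$$

*If $\Gamma(0)>0$, the limiting risk of Algorithm 1 with $\psi=\mathrm{sign}$ tends to this value as $T\to\infty$.*

The difficulty in the lower bound is that arbitrary adaptive queries produce an uncontrolled posterior. We split each release into two observations. The first is exactly linear in $\theta$ and receives almost all the noise. The second contains the nonlinear remainder and the sampling error. We show that the second carries little Fisher information. The logarithmic Sobolev inequality then keeps the posterior close to an explicit Gaussian, which in turn keeps the next remainder small.

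**Corollary 5.4.** *Let Assumptions 5.1 and 5.2 hold, and suppose that $\mathbb E[g\mid y]=0$, as in phase retrieval. Let $\theta\sim N(0,r^2I/d)$, conditioned on $\Theta_d$. Then every sequence of algorithms in $\mathcal A(\mu,\bar c)$ with $\|\hat\theta\|\le1$ satisfies $\mathbb E\langle\hat\theta,\theta\rangle^2\to0$.*

**Theorem 5.5.** *Let Assumptions 5.1 and 5.2 hold, with $\log n=o(\sqrt d)$. Every sequence of $(\mu,e^{-\sqrt d})$-GDP mechanisms satisfies*

$$\liminf_{d\to\infty}\ \sup_{\theta\in\Theta_d}\mathbb E\|\hat\theta-\theta\|^2\ge\frac1{r^{-2}+\kappa^2\Gamma(r^2)^2}.\tag{7}$$

*The bound is the exact limiting minimax risk of such mechanisms in two cases:*

1. *$y\in\{0,1\}$ and $K(1\mid g)$ is nondecreasing and nonconstant. One round of Algorithm 1 with $\psi=\mathrm{sign}$ attains it.*
2. *$y=g$.*

For linear regression, $\Gamma(q)^2=2/(\pi(1-q))$. The optimal risk $v$ therefore solves

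$$(1-r^2)\Big(\frac1v-\frac1{r^2}\Big)+\log\frac{r^2}{v}=\frac{2\kappa^2}{\pi}\quad\text{for clipped sums,}\tag{8}$$

$$(1-r^2)\Big(\frac1v-\frac1{r^2}\Big)=\frac{2\kappa^2}{\pi}\quad\text{for all mechanisms.}\tag{9}$$

The logarithm in (8) is the cost of computing residuals from private iterates. For $r^2=0.99$ and $2\kappa^2/\pi=3$, the two risks are about $0.058$ and $0.0033$. As $r\to1$, the first tends to $e^{-2\kappa^2/\pi}$ and the second to zero.

## 6 Conclusion

In the models and regime considered, the choice of clipping rule has an exact answer: normalize, and let the loss track the remaining uncertainty. Further improvement requires leaving the class of clipped sums.

The results do not cover $n$ proportional to $d$, where sampling noise also matters. They also do not cover non-Gaussian features, or accounting schemes that let different records spend their budgets at different times. We make no efficiency claim for the mechanism in case 2 of Theorem 5.5.

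# APPENDIX

Appendix A proves Lemma 3.2, and Appendix B analyzes Algorithm 1. Appendix C develops the lemmas for the lower bound and then proves Theorem 5.3 and Corollary 5.4. Appendix D proves Theorem 5.5.

Throughout, we fix $r<r_0<\rho<1$. The letter $C$ denotes constants that depend only on these radii.

## A Proof of Lemma 3.2: Properties of the Gain

Let $q\le q'$, and write $g=\sqrt q\,w+\sqrt{q'-q}\,\xi_1+\sqrt{1-q'}\,\xi_2$ with independent standard normals. Gaussian regression gives

$$\mathbb E\Big[\frac{\xi_2}{\sqrt{1-q'}}\,\Big|\,w,g\Big]=\frac{g-\sqrt q\,w}{1-q}.$$

Hence $s_q$ is the conditional expectation of $s_{q'}$ given $(w,y)$. Jensen's inequality yields $\Gamma(q)\le\Gamma(q')$.

For a measurable $\phi$ with $|\phi|\le1$, define

$$A_\phi(\varrho)=\mathbb E\Big[\phi(w,y)\,\frac{g-\varrho w}{1-\varrho^2}\Big],\tag{10}$$

where $(w,g)$ are standard normals with correlation $\varrho$, and $y\sim K(\cdot\mid g)$. Multiply $(g-\varrho w)/(1-\varrho^2)$ by the density of $(w,g)$. The $\varrho$-derivative of this product has bounded $L^1$ norm for $|\varrho|\le\rho$. So $A_\phi$ is $C$-Lipschitz there, uniformly in $\phi$. Since $\Gamma(q)=\sup_\phi A_\phi(\sqrt q)$, the claim follows. □

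## B Convergence Analysis of Algorithm 1

**Proposition B.1.** *Under Assumptions 5.1 and 5.2, for fixed $T$ and $\Gamma(0)>0$, the risk of Algorithm 1 converges to $(r^{-2}+\lambda_T)^{-1}$, uniformly over $\Theta_d$.*

*Proof.* We show by induction that $\langle\theta,m_t\rangle\to q_t$ and $\|m_t\|^2\to q_t$ in probability. Both hold at $t=0$. Let $\phi(w,y)=\psi(s_{q_t}(w,y))$ and $X_i=\sqrt d\,\phi(w_i,y_i)x_i/\|x_i\|$.

*Population mean.* Regard $m_t$ as fixed. Let $\varrho=\langle\theta,m_t\rangle/\|m_t\|$, with $\varrho=0$ at $t=0$. Gaussian regression gives $\mathbb E[\Pi_tx\mid w,g]=\Pi_t\theta\,(g-\varrho w)/(1-\varrho^2)$. By Bessel's inequality, replacing $\sqrt d/\|x\|$ by $1$ changes $\mathbb EX_i$ by $O(d^{-1/2})$. Therefore

$$\Pi_t\,\mathbb EX_i=A_\phi(\varrho)\,\Pi_t\theta+O(d^{-1/2}).\tag{11}$$

By the induction hypothesis, $A_\phi(\varrho)\to A_t$ and $\Pi_t\theta=\theta-m_t+o_P(1)$.

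*Sampling error.* Let $D$ be the distance between $n^{-1}\sum_iX_i$ and its population mean at $m_t$. For fixed $m_t$ the vectors $X_i$ are $O(1)$-subgaussian. A net of the sphere then gives $\mathbb Ee^{nD^2/C}\le e^{Cd}$.

The records are independent, so the mutual information between the dataset and $m_t$ is at most $\sum_iI(z_i;m_t\mid z_{-i})\le n\mu^2/2$. The Donsker–Varadhan inequality now gives $\mathbb ED^2\le C(d/n+\mu^2)\to0$.

*Update.* Put $\delta_t=\lambda_{t+1}-\lambda_t$ and $v_t=(r^{-2}+\lambda_t)^{-1}=r^2-q_t$. The two preceding steps show that

$$m_{t+1}=m_t+\delta_tv_{t+1}\,(\theta-m_t+N)+o_P(1),\qquad N=\frac{\sqrt d}{ncA_t}\Pi_tW .$$

Here $\|N\|^2\to1/\delta_t$, and $N$ is asymptotically orthogonal to $\theta$ and $m_t$. Using $v_{t+1}(1+\delta_tv_t)=v_t$, both $\langle\theta,m_{t+1}\rangle$ and $\|m_{t+1}\|^2$ converge to $q_t+\delta_tv_tv_{t+1}=q_{t+1}$.

Thus $\|m_T-\theta\|^2\to v_T$ in probability. The final projection is asymptotically inactive and bounds the loss, so the risk converges as well. □

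## C Theoretical Analysis of the Lower Bound

### C.1 Preliminaries

For a bounded map $h$, let $J_h(\theta)=\nabla_\theta\mathbb E_\theta h$, a matrix with $d$ rows. Let $B_\rho$ be the ball of radius $\rho$. Differentiating (1) shows that the score of $(x,g)$ is

$$\frac{\xi}{\sqrt{1-\|\theta\|^2}}\,x+\frac{1-\xi^2}{1-\|\theta\|^2}\,\theta .\tag{12}$$

The score of $z$ is the conditional expectation of (12) given $z$. On $B_\rho$ it has mean zero and covariance at most $CI$.

**Lemma C.1.** *Let $\|h\|\le c$ and $\theta,\theta',m\in B_\rho$. Then:*

1. *$\|J_h(\theta)\|_F\le Cc$ and $\|J_h(\theta)-J_h(\theta')\|_F\le Cc\|\theta-\theta'\|$.*
2. *If $\theta^\circ\sim N(m,\Sigma)$ with $\Sigma\preceq I/d$, then $\mathbb E\big[\|J_h(\theta^\circ)-J_h(m)\|_F^2\,\mathbf 1\{\theta^\circ\in B_\rho\}\big]\le Cc^2/\sqrt d$.*
3. *If $\Pi$ is an orthogonal projection with $\Pi m=0$, then $\|\Pi J_h(m)\|_F\le c\,\Gamma(\|m\|^2)$.*

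*Proof.* By Mehler's formula, the likelihood ratio of $(x,g)$ under $\theta$ against $\theta=0$ is $\sum_kI_k(\theta^{\otimes k})H_k(g)$. Here $H_k$ are the orthonormal Hermite polynomials, and $I_k$ is the isometry from symmetric $k$-tensors onto the $k$th Gaussian chaos in $x$. Hence $\mathbb E_\theta h=\sum_kT_k[\theta^{\otimes k}]$, where $\sum_k\|T_k\|_F^2\le c^2$ by Bessel's inequality. Differentiating,

$$J_h(\theta)=\mathsf T\Psi(\theta),\qquad\Psi(\theta)=\big((k+1)\theta^{\otimes k}\big)_{k\ge0},\qquad\|\mathsf T\|_{HS}\le c.$$

The map $\Psi$ is bounded and Lipschitz on $B_\rho$, which proves the first property.

For the second, let $V=(\Psi(\theta^\circ)-\Psi(m))\mathbf 1\{\theta^\circ\in B_\rho\}$ and $u=\theta^\circ-m$. Let $(V',u')$ be an independent copy. Then

$$\mathbb E\|\mathsf TV\|^2\overset{(a)}{\le}c^2\big(\mathbb E\langle V,V'\rangle^2\big)^{1/2}\overset{(b)}{\le}Cc^2\big(\mathbb E\langle u,m\rangle^2+\mathbb E\langle u,u'\rangle^2\big)^{1/2}\overset{(c)}{\le}\frac{Cc^2}{\sqrt d}.$$

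Step (a) bounds the operator norm of $\mathbb E[V\otimes V]$ by its Hilbert–Schmidt norm. Step (b) uses that $\langle\Psi(\theta),\Psi(\theta')\rangle=\sum_k(k+1)^2\langle\theta,\theta'\rangle^k$ is a Lipschitz function of $\langle\theta,\theta'\rangle$ on $[-\rho^2,\rho^2]$. Step (c) uses $\Sigma\preceq I/d$.

For the third, put $q=\|m\|^2$ and $w=\langle x,m\rangle/\|m\|$, with $w=0$ if $m=0$. By (12), $\Pi J_h(m)=\mathbb E_m[s_q(w,y)\,\Pi x\,h^\top]$. Under $P_m$, the vector $\Pi x$ is independent of $(w,y)$. So for every matrix $M$ with $\|M\|_F=1$,

$$\langle M,\Pi J_h(m)\rangle\le c\,\mathbb E|s_q|\;\mathbb E\|M^\top\Pi x\|\le c\,\Gamma(q).\qquad\square$$

**The split experiment.** Fix an algorithm in $\mathcal A(\mu,\bar c)$ and condition on its seed. Fix $\gamma\in(0,1/2)$. All $o(1)$ terms below are uniform over algorithms and rounds, for fixed $\gamma$.

Draw $\theta\sim N(0,r^2I/d)$. Draw the records from $P_{\pi(\theta)}$, where $\pi$ is the projection onto $B_\rho$. Let $S(z)$ be the score of this extended family, and let $J_t(\theta)=\mathbb E_\theta[S\,h_t^\top]$. In the interior of $B_\rho$ we have $J_t=J_{h_t}$. For almost every $\theta$, we have $\|J_t(\theta)\|_F\le Cc_t$ and $\mathrm{Cov}(S)\preceq CI$.

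We define Gaussians $G_t=N(m_t,\Sigma_t)$ recursively, with $G_0$ the prior. In round $t$, put $\bar J_t=p_tJ_{h_t}(\pi(m_{t-1}))$. An observer receives the pair

$$Y_t'=n\bar J_t^\top\theta+\sqrt{1-\gamma}\,W_t',\qquad Y_t''=\sum_ib_{it}h_t(z_i)-n\bar J_t^\top\theta+\sqrt\gamma\,W_t'',\tag{13}$$

with independent standard Gaussian noises. The algorithm receives $Y_t'+Y_t''$, which has the law (2).

Let $G_t$ be proportional to $G_{t-1}$ times $\exp(-\|Y_t'-n\bar J_t^\top\theta\|^2/(2(1-\gamma)))$. Thus

$$\Sigma_t^{-1}=\frac d{r^2}I+\frac{n^2}{1-\gamma}\sum_{s\le t}\bar J_s\bar J_s^\top .\tag{14}$$

Let $\mathcal F_t$ be the observer's information after round $t$, and let $\nu_t$ be the posterior of $\theta$ given $\mathcal F_t$. Then $d\nu_t/dG_t$ is proportional to

$$\ell_t(\theta)=\mathbb E_{z,b}\prod_{s\le t}\exp\Big(-\frac1{2\gamma}\Big\|Y_s''-\sum_ib_{is}h_s(z_i)+n\bar J_s^\top\theta\Big\|^2\Big).$$

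In this expectation the records have law $P_{\pi(\theta)}$, while $h_s$, $\bar J_s$ and $Y''_s$ are held at their realized values. The function $\ell_t$ is positive and locally Lipschitz.

**Lemma C.2.** *For every $t$,*

$$\mathbb E\|\nabla\log\ell_t(\theta)\|^2\le\frac{2n^2}\gamma\sum_{s\le t}\mathbb E\|p_sJ_s(\theta)-\bar J_s\|_F^2+o(n^2\mu^2).$$

*Proof.* Differentiation under the integral and exchangeability of the records give

$$\nabla\log\ell_t(\theta)=n\,\mathbb E\Big[S(z_1)-\gamma^{-1/2}\sum_{s\le t}\bar J_sW_s''\ \Big|\ \theta,\mathcal F_t\Big].\tag{15}$$

Let $z'$ be a fresh record from $P_{\pi(\theta)}$. Put $a_s=h_s(z_1)/\sqrt\gamma$, $a_s'=h_s(z')/\sqrt\gamma$ and $U_s=W_s''+b_{1s}a_s$. Define

$$X_s=\langle a_s,U_s\rangle-\tfrac12\|a_s\|^2,\qquad X_s'=\langle a_s',U_s\rangle-\tfrac12\|a_s'\|^2,\qquad\zeta_s=\frac{p_s(e^{X_s'}-e^{X_s})}{1-p_s+p_se^{X_s}} .$$

Condition on $\theta$, the other records and their sampling bits. Then $\Lambda_t=\prod_{s\le t}(1+\zeta_s)$ is the likelihood ratio of the observations when $z_1$ is replaced by $z'$. Consequently,

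$$\mathbb E[S(z_1)\mid\theta,\mathcal F_t]=\mathbb E[S(z')\Lambda_t\mid\theta,\mathcal F_t].\tag{16}$$

We now linearize $\Lambda_t$. Consider the filtration that contains $\theta$, all records including $z'$, and the noises and sampling bits of the completed rounds. In this filtration, both $\zeta_s$ and $L_s=p_s\langle a_s'-a_s,W_s''\rangle$ are martingale differences.

Let $\eta_s=c_s/\sqrt\gamma$, which is at most $1$ for large $d$. Put $N_s=|\langle a_s,W_s''\rangle|+|\langle a_s',W_s''\rangle|+2\eta_s^2$. Then $|X_s|,|X_s'|\le N_s$, and Taylor's formula gives

$$|\zeta_s-L_s|\le3p_s(N_s^2+\eta_s^2)\,e^{2N_s}.$$

The conditional second moments of $\zeta_s-L_s$ and $\zeta_s$ are therefore at most $Cp_s^2\eta_s^4$ and $Cp_s^2\eta_s^2$, respectively. In particular, $\mathbb E(\Lambda_s-1)^2\le C\mu^2/\gamma$ for large $d$. The remainder

$$R_t=\Lambda_t-1-\sum_{s\le t}L_s=\sum_{s\le t}(\Lambda_{s-1}-1)\zeta_s+\sum_{s\le t}(\zeta_s-L_s)$$

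is a sum of two martingales. Hence $\mathbb ER_t^2\le C\mu^2(\mu^2+\bar c^2)/\gamma^2=o(\mu^2)$.

Integrating over $z'$ and using $\mathbb E_{z'}S(z')=0$, we obtain

$$\mathbb E_{z'}[S(z')\Lambda_t]=\gamma^{-1/2}\sum_{s\le t}p_sJ_s(\theta)W_s''+\mathbb E_{z'}[S(z')R_t].$$

The last vector has squared norm at most $C\,\mathbb E_{z'}R_t^2$, because $\mathrm{Cov}(S)\preceq CI$. Substitute this into (15) and (16). Jensen's inequality and the orthogonality of martingale differences complete the proof. □

Write $\mathsf W_t$ for the quadratic Wasserstein distance between $\nu_t$ and $G_t$. Put $\omega_t=p_t^2c_t^2/\mu^2$, so that $\sum_t\omega_t\le1$.

**Lemma C.3.** *We have $\max_t\mathbb E\mathsf W_t^2=o(1)$.*

*Proof.* For a Gaussian $G$ with covariance at most $I/d$, the inequalities of Talagrand [22] and Gross [21] state that

$$W_2^2(\nu,G)\le\frac2d\,\mathrm{KL}(\nu\|G)\le\frac1{d^2}\,\mathbb E_\nu\Big\|\nabla\log\frac{d\nu}{dG}\Big\|^2.\tag{17}$$

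By (14), this applies to $G_t$. We claim that

$$\mathbb E\big[\|p_sJ_s(\theta)-\bar J_s\|_F^2\mid\mathcal F_{s-1}\big]\le Cp_s^2c_s^2\Big(\mathsf W_{s-1}^2+d^{-1/2}+\nu_{s-1}(\|\theta\|>r_0)\Big).\tag{18}$$

Couple $\theta\sim\nu_{s-1}$ optimally with $\theta^\circ\sim G_{s-1}$. Let $E$ be the event that $\|\theta\|>r_0$ or $\|\theta^\circ\|>\rho$. Markov's inequality gives

$$\Pr(E)\le\nu_{s-1}(\|\theta\|>r_0)+C\mathsf W_{s-1}^2 .$$

The squared norm in (18) is always at most $Cp_s^2c_s^2$, so $E$ contributes an admissible amount. If $\|m_{s-1}\|>\rho$, then $\Pr(E)\ge1/2$, and (18) follows at once. Otherwise, on the complement of $E$, compare $\theta$ with $\theta^\circ$ by Lemma C.1(1), and $\theta^\circ$ with $m_{s-1}$ by Lemma C.1(2). This proves (18).

The prior probability of $\|\theta\|>r_0$ tends to zero. Combining (17), Lemma C.2 and (18) gives

$$\mathbb E\mathsf W_t^2\le\frac C\gamma\Big(\frac{n\mu}d\Big)^2\sum_{s\le t}\omega_s\,\mathbb E\mathsf W_{s-1}^2+o(1).$$

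Since $\mathsf W_0=0$, the discrete Grönwall inequality finishes the proof. □

The next lemma shows that the path of $m_t$ lies close to a subspace of negligible dimension.

**Lemma C.4.** *There is a random orthogonal projection $\Pi$, of rank $d'\ge d-\sqrt d-1$, such that $\max_t\mathbb E\|\Pi m_t\|^2=o(1)$.*

*Proof.* The posterior mean $\bar m_t=\mathbb E[\theta\mid\mathcal F_t]$ is a martingale, so $\mathbb E\|\bar m_t\|^2$ is nondecreasing and lies in $[0,r^2]$. Let $k=\lfloor\sqrt d\rfloor$. Group the rounds by the value of $\lfloor k\,\mathbb E\|\bar m_t\|^2/r^2\rfloor$, which gives at most $k+1$ groups.

If $t_0$ is the first round in the group of $t$, then $\mathbb E\|\bar m_t-\bar m_{t_0}\|^2\le r^2/k$. Let $\Pi$ be the projection orthogonal to all these vectors $\bar m_{t_0}$. The claim follows from $\|m_t-\bar m_t\|\le\mathsf W_t$ and Lemma C.3. □

### C.2 Proof of Theorem 5.3

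*Upper bound.* If $\Gamma(0)=0$, output zero. Otherwise apply Proposition B.1 with $\psi=\mathrm{sign}$. The recursion becomes $(\lambda_{t+1}-\lambda_t)/f(\lambda_t)=\kappa^2/T$. Summing over $t$ gives a Riemann sum for (5). The function $f$ is continuous, bounded and at least $\Gamma(0)^2$, so $\lambda_T\to\lambda_*$ as $T\to\infty$.

*Lower bound.* Work in the split experiment, and take $\Pi$ from Lemma C.4. Define the random quantities

$$q_t=\|m_t\|^2,\qquad v_t=\operatorname{tr}\Sigma_t,\qquad\lambda_t=\frac{n^2}{(1-\gamma)d^2}\sum_{s\le t}\|\Pi\bar J_s\|_F^2 .$$

These satisfy

$$v_t\ge\operatorname{tr}(\Pi\Sigma_t\Pi)\overset{(a)}{\ge}\frac{d'^2}{\operatorname{tr}(\Pi\Sigma_t^{-1}\Pi)}\overset{(b)}{\ge}\frac1{r^{-2}+\lambda_t}-o(1),\tag{19}$$

where (a) is the Cauchy–Schwarz inequality, and (b) uses (14) and $d'/d\to1$.

The square roots of the second moments of $G_t$ and $\nu_t$ differ by at most $\mathsf W_t$. Also $\mathbb E|\,\|\theta\|^2-r^2|\to0$. Hence $\max_t\mathbb E|q_t+v_t-r^2|=o(1)$. Together with (19), this gives

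$$q_t\le Q(\lambda_t)+e_t,\qquad e_t\ge0,\qquad\max_t\mathbb Ee_t=o(1).\tag{20}$$

Next we bound the increments of $\lambda_t$:

$$\frac{\|\Pi\bar J_t\|_F}{p_tc_t}\overset{(a)}{\le}\Gamma\big(\min\{q_{t-1},\rho^2\}\big)+C\|\Pi m_{t-1}\|\overset{(b)}{\le}\Gamma(Q(\lambda_{t-1}))+C\sqrt{e_{t-1}}+C\|\Pi m_{t-1}\|.$$

In (a), we replace $\pi(m_{t-1})$ by $(I-\Pi)\pi(m_{t-1})$ using Lemma C.1(1), and then apply Lemma C.1(3) and the monotonicity of $\Gamma$. These statements are deterministic, so $\Pi$ may depend on later rounds. Step (b) uses (20) and Lemma 3.2.

Fix $\tau>\kappa^2/(1-\gamma)$. For large $d$ we obtain

$$\lambda_t-\lambda_{t-1}\le\tau\omega_t\big(f(\lambda_{t-1})+e_t'\big),\qquad e'_t\ge0,\qquad\max_t\mathbb Ee_t'=o(1).\tag{21}$$

Fix $\iota>0$. By Lemma 3.2, $f$ is nondecreasing, and it is Lipschitz on $[\iota,\infty)$ with some constant $L$. Let $u$ solve $u'=f(u)$ with $u(0)=\iota$, and put $u_t=u(\tau\sum_{s\le t}\omega_s)$. Monotonicity gives $u_t-u_{t-1}\ge\tau\omega_tf(u_{t-1})$. Subtracting this from (21),

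$$\mathbb E(\lambda_t-u_t)_+\le(1+\tau L\omega_t)\,\mathbb E(\lambda_{t-1}-u_{t-1})_++\omega_t\,o(1).$$

It follows that

$$\mathbb E(\lambda_T-u(\tau))_+\to0.\tag{22}$$

The output is $\mathcal F_T$-measurable. Its conditional root mean squared error is therefore at least $\sqrt{v_T}-\mathsf W_T$. By (19), (22) and Lemma C.3, its Bayes risk is at least

$$\frac1{r^{-2}+u(\tau)}-o(1).$$

Projecting the output onto the unit ball does not increase the loss on $\Theta_d$. After this projection, the event $\the\theta\notin\Theta_d$ contributes $o(1)$ to the Bayes risk. So the same lower bound holds for the supremum over $\Theta_d$.

Finally, let $\iota,\gamma\to0$ and $\tau\to\kappa^2$. If $\Gamma(0)>0$, the identity $\int_\iota^{u(\tau)}d\lambda/f(\lambda)=\tau$ shows that $u(\tau)\to\lambda_*$. If $\Gamma(0)=0$, Lemma 3.2 gives $f(\lambda)\le C\lambda$, so $u(\tau)\le\iota e^{C\tau}\to0$. This proves (6). □

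### C.3 Proof of Corollary 5.4

Here $\Gamma(0)=0$. Equations (20) and (22), with $\iota$ arbitrarily small, give $\mathbb E\|m_T\|^2\to0$. Coupling $\nu_T$ with $G_T$ yields

$$\mathbb E[\langle\hat\theta,\theta\rangle^2\mid\mathcal F_T]^{1/2}\le\|m_T\|+d^{-1/2}+\mathsf W_T .$$

The right side tends to zero in $L^2$. Conditioning on $\Theta_d$, whose probability tends to one, preserves the conclusion. □

## D Proof of Theorem 5.5: Arbitrary Private Mechanisms

### D.1 Lower Bound

Let $\theta$ be uniform on the sphere of radius $r$. Let $U$ be the output, projected onto the unit ball, and let $\Pi_\theta$ be the projection orthogonal to $\theta$. Put $a=\mathbb E\langle U,\theta\rangle/r^2$ and $V=\mathbb E\|\Pi_\theta U\|^2$.

Apply the divergence theorem on the sphere to $\theta\mapsto\mathbb E_\theta U$, and use (12). This gives

$$(d-1)a=\sum_{i=1}^n\mathbb E\big[s_i\,\langle\Pi_\theta U,x_i\rangle\big],\qquad s_i=s_{r^2}(\langle x_i,\theta\rangle/r,\,y_i).\tag{23}$$

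Let $U^0$ be the output when record $i$ is null. The $i$th term of (23) vanishes when $U$ is replaced by $U^0$.

A $\mu$-GDP pair of laws is a post-processing of $N(0,1)$ and $N(\mu,1)$ [19]. Its chi-squared divergence is thus at most $\chi^2=e^{\mu^2}-1$. Put $\delta_0=e^{-\sqrt d}$, and condition on $\theta$ and the data. By Cauchy–Schwarz, the means of $\langle\Pi_\theta U,x_i\rangle$ and $\langle\Pi_\theta U^0,x_i\rangle$ differ by at most

$$\chi\Big(\mathbb E\big[\langle\Pi_\theta U^0,x_i\rangle^2\mid\theta,\text{data}\big]+\delta_0\|x_i\|^2\Big)^{1/2}+4\delta_0\|x_i\|.$$

Given $\theta$, the variables $\Pi_\theta x_i$, $s_i$ and $U^0$ are independent. Also $\mathbb E\|\Pi_\theta U^0\|^2\le V+\chi+2\delta_0$. Multiply by $|s_i|$, average, and use $\log n=o(\sqrt d)$ to obtain

$$a\le\kappa\,\Gamma(r^2)\sqrt V+o(1).$$

The risk is at least $V+r^2(1-a)^2$. Minimizing this expression under the last constraint gives (7). □

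### D.2 Monotone Binary Labels

Monotonicity of the link gives $s_q(w,1)\ge0\ge s_q(w,0)$. Since $\mathbb E[\xi\mid g]=\sqrt{1-q}\,g$,

$$\Gamma(q)=\frac{\mathbb E[(2y-1)\xi]}{\sqrt{1-q}}=\mathbb E[(2y-1)g].$$

The gain is therefore a positive constant. Proposition B.1 with $T=1$ attains (7). □

### D.3 Linear Regression

Fix $\alpha>0$. Let $\ell(u)=\alpha^{-1}\log\cosh(\alpha u)$ and $H=\mathbb E\,\ell''(\sqrt{1-r^2}\,\xi)$. As $\alpha\to\infty$, $H$ tends to $\sqrt{2/(\pi(1-r^2))}=\Gamma(r^2)$. For a dataset $Z$, define

$$L_Z(m)=\sum_i\frac{\ell(y_i-\langle x_i,m\rangle)}{\|x_i\|},$$

omitting null records and records with $x_i=0$. Each summand is convex and 1-Lipschitz in $m$.

Fix $0<\iota<\min\{H,1\}$, and let $\epsilon_0>0$ be a small constant chosen below. Put $\Delta=\sqrt d/(n(H-\iota))$. Call $Z$ *good* if $L_Z$ has a minimizer $m(Z)$ such that $\nabla^2L_Z\succeq\Delta^{-1}I$ on the ball of radius $\epsilon_0$ about it. Set $m(Z)=0$ for other datasets.

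If $Z$ and $Z'$ are good and adjacent, then $\|m(Z)-m(Z')\|\le\Delta$ for large $d$. Indeed, at any distance in $(\Delta,\epsilon_0]$ from $m(Z)$, the outward derivative of $L_Z$ exceeds $1$. The outward derivative of the convex function $L_{Z'}$ is then positive.

**Mechanism.** Let $N(Z)$ be the number of adjacency steps from $Z$ to a dataset that is not good. Put $k=\lceil nd^{-2/3}\rceil$. Add Gaussian noise of variance $(\iota\mu)^{-2}$ to $N(Z)$. If the result is at most $k/2$, release zero. Otherwise release

$$m(Z)+\frac{\Delta}{\mu\sqrt{1-\iota^2}}\,W,\qquad W\sim N(0,I_d).\tag{24}$$

**Privacy.** If two adjacent datasets are both good, Gaussian composition gives $\mu$-GDP for this pair. Otherwise both have $N\le1$. Since $k\mu\ge(\kappa-o(1))d^{1/3}$, both then release zero except with probability at most $e^{-\sqrt d}$, for large $d$.

**Accuracy.** For a constant $B$, consider the functions

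$$\ell''(y-\langle x,m\rangle)\,\min\{\langle v,x\rangle^2,B\},\qquad\|v\|=1,\quad\|m-\theta\|\le2\epsilon_0 .$$

At $m=\theta$, the two factors are independent. Choose $B$ large and then $\epsilon_0$ small. For large $d$, all these functions then have mean at least $(1+\epsilon_0)(H-\iota/2)$.

They are bounded Lipschitz functions of two affine forms in $x$. By symmetrization and vector contraction [23], their empirical means converge uniformly, at rate $O_P(\sqrt{d/n})$.

Only $o_P(n)$ records have $\|x_i\|>(1+\epsilon_0)\sqrt d$. Deleting these, and any $k=o(n)$ others, changes the bounded empirical means by $o_P(1)$. Inserted records can only increase the Hessian. So, with probability tending to one, every $Z'$ within $k$ steps of the sample satisfies

$$\nabla^2L_{Z'}\succeq\Delta^{-1}I\quad\text{on the ball of radius }2\epsilon_0\text{ about }\theta .$$

The summands of $\nabla L_Z(\theta)$ are independent, centered and of norm at most one. Hence

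$$\|\nabla L_{Z'}(\theta)\|\le O_P(\sqrt n)+2k=o_P(\Delta^{-1}).$$

Each such $Z'$ therefore has a minimizer within $o_P(1)$ of $\theta$, and is good. Thus $N(Z)>k$, the test passes with probability tending to one, and $m(Z)=\theta+o_P(1)$.

The noise in (24) has squared norm tending to $V_0=[\kappa^2(1-\iota^2)(H-\iota)^2]^{-1}$. Multiply the release by $r^2/(r^2+V_0)$ and project it onto the unit ball. The risk then converges to $(r^{-2}+V_0^{-1})^{-1}$, uniformly over $\Theta_d$. Letting $\iota\to0$ and $\alpha\to\infty$ shows that (7) is sharp. □
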